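# Extension Complexity of Polygons and of Cones Generated by Chebyshev Systems over Finite Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that every convex polygon with $m$ vertices is a projection of a polyhedron defined by $O(\sqrt m)$ inequalities. In the worst case this is optimal up to a constant factor. More generally, for every fixed $n\ge 2$, the cone generated by an arbitrary (weak) Chebyshev system of $n+1$ functions over $m$ points has such a description with $O(\sqrt m\,\log^{2n-1}m)$ inequalities. The exponent $1/2$ cannot be lowered. The proofs rest on a cyclic inequality for Chebyshev systems, obtained by repeated differentiation.

**Key words.** Chebyshev systems, extended formulations, polygons, cyclic polytopes, semi-infinite programming

**AMS subject classifications.** 90C05, 52B12, 41A50, 90C34

## 1. Introduction

Let $u_0,\dots,u_n$ be a Chebyshev system over a set $\Delta$ of $m$ points, and let

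$$K=\Big\{x\in\mathbf R^{n+1}:\ \sum_{i=0}^n x_iu_i(t)\ge0\ \ \forall t\in\Delta\Big\}.$$

Such cones arise when a semi-infinite constraint is discretized. L. Faybusovich and M. Gekhtman [4] expressed the universal barrier function of $K$ through a Pfaffian. Their motivation was that $K$ is given by $m$ inequalities, so that the parameter $m$ of the logarithmic barrier grows as the grid is refined.

This count refers to one particular description of $K$, and auxiliary variables can reduce it. The *extension complexity* $\operatorname{xc}(K)$ is the least number of inequalities in a description of a polyhedron that can be mapped affinely onto $K$. Equations are not counted. It measures how many inequalities a discretized Chebyshev constraint really requires.

For highly symmetric systems the answer is very small. The regular $m$-gon needs $O(\log m)$ inequalities [1], [5], and algebraic polynomials on an equally spaced grid need $O(\log m)^{\lfloor n/2\rfloor}$ [3].

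For general systems the question has been open already when $n=2$. In this case a cross-section of the dual cone $K^*$ is an arbitrary convex $m$-gon. S. Fiorini, T. Rothvoß and H. R. Tiwary [5] showed that a generic $m$-gon needs $\Omega(\sqrt m)$ inequalities and asked for the worst case. The best upper bound we know is $O(m^{2/3})$, due to Ya. Shitov [11]. M. Kwan, L. Sauermann and Y. Zhao [7] obtained $O(\sqrt m)$ for polygons inscribed in a circle, and the same bound has been conjectured for all polygons. The recent paper [2] proves it for the weaker notion of virtual extension complexity and records the original problem as open. For general Chebyshev systems with $n\ge4$ we know of no bound $o(m)$.

In this paper we prove that

$$\operatorname{xc}(P)=O(\sqrt m)\quad\text{for every convex }m\text{-gon }P, \tag{1.1}$$

which settles the polygon problem. We also determine the exponent in every fixed dimension. For $n\ge2$ and $m\ge n+2$,

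$$\sqrt{mn/2}-1\ \le\ \max\operatorname{xc}(K)\ \le\ C_n\sqrt m\,\log^{2n-1}m, \tag{1.2}$$

where the maximum is taken over all Chebyshev systems of $n+1$ functions over $m$ points. For $n=2,3$ the logarithmic factor is absent. We do not know whether it can be removed for $n\ge4$, and our constants $C_n$ are doubly exponential in $n$. The upper bounds extend to weak Chebyshev systems, in particular to splines.

Several ingredients come from earlier work. From [7] we take the scheme of cutting the vertices into about $\sqrt m$ arcs and letting vertices of different arcs share one inequality. The reduction of this scheme to an inequality for products over cycles, and the argument of Lemma 5, also follow [7]. The repeated extraction of a large well-behaved set of vertices is used in [11]. The lower bound in (1.2) is the parameter count of [5], [8].

The main new ingredient is Theorem 1: for an arbitrary Chebyshev system, a fixed proportion of any collection of disjoint arcs satisfies the required cyclic inequality. For a circle such an inequality reduces to a statement about distances. In general no distance is available in advance. We construct one from the differentiated system, which is again a Chebyshev system and has smaller order. A second new step handles the facets of $K^*$ whose vertices lie in several arcs.

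## 2. Chebyshev systems over finite sets

We identify $\Delta$ with $[1,m]=\{1,\dots,m\}$. An *interval* is a set of consecutive points. Put $v_t=(u_0(t),\dots,u_n(t))^T$. The functions $u_i$ form a *Chebyshev system* if $m\ge n+1$ and

$$\det[v_{t_0},\dots,v_{t_n}]>0\quad\text{whenever } t_0<\dots<t_n. \tag{2.1}$$

Their span $U$ is then a *Chebyshev space of order $n$*. We identify $K$ with the cone of nonnegative functions in $U$.

A function $p$ *alternates* on points $t_0<\dots<t_j$ if $\varepsilon(-1)^ip(t_i)\ge0$ for all $i$ and a fixed $\varepsilon=\pm1$. By Cramer's rule, the linear dependence among any $n+2$ of the vectors $v_t$ has nonzero coefficients of alternating signs. Hence

$$\text{no nonzero }p\in U\text{ alternates on }n+2\text{ points.} \tag{2.2}$$

For $Z=\{z_1<\dots<z_n\}$ set

$$P_Z(t)=\det[v_{z_1},\dots,v_{z_n},v_t].$$

This function vanishes exactly on $Z$, and elsewhere its sign is $(-1)^{\#\{z\in Z:\,z>t\}}$. The cone $K$ is polyhedral and contains no line. Each of its extreme rays has $n$ zeros, and so is spanned by some $\pm P_Z$.

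**Definition 1.** For a space $U$ of functions on a finite set, $\rho(U)$ is the least number of nonnegative functions, not necessarily in $U$, whose conic hull contains every nonnegative function of $U$.

The first part of the next statement is the easy half of the factorization theorem of M. Yannakakis [12].

**Proposition 1.** *We have $\operatorname{xc}(K)\le\rho(U)$ and $\operatorname{xc}(K^*)\le\rho(U)$. Moreover, $\rho(U)\le m$, and $\rho(U)\le\rho(U|_S)+\rho(U|_{\Delta\setminus S})$ for every $S\subset\Delta$.*

**Proof.** Let $g_1,\dots,g_r$ be as in Definition 1. Then

$$K=\Big\{x:\ \sum_i x_iu_i=\sum_j\lambda_jg_j\ \text{ for some }\lambda_1,\dots,\lambda_r\ge0\Big\},$$

$$K^*=\Big\{\sum_t\mu_tv_t:\ \mu\in\mathbf R^m,\ \langle\mu,g_j\rangle\ge0,\ j=1,\dots,r\Big\}.$$

In the second formula, every $\mu\ge0$ is admissible, and every admissible $\mu$ satisfies $\langle\mu,p\rangle\ge0$ for all nonnegative $p\in U$. This gives the two inclusions. The bound $m$ is obtained from the indicators of points. For the last assertion, extend the two sets of functions by zero and take their union. ∎

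Let $U_A$ denote the subspace of functions in $U$ that vanish on $A$.

**Lemma 1.** *Let $|A|\le n$, and let $F$ be an interval disjoint from $A$ with at least $n+1-|A|$ points. Then $U_A|_F$ is a Chebyshev space of order $n-|A|$.*

**Proof.** Complete a basis of $U_A$ to a basis of $U$. For $J\subset F$ with $|J|=n+1-|A|$, the evaluation matrix on $A\cup J$ is block triangular. Thus the determinant of the basis of $U_A$ on $J$ is a fixed nonzero multiple of $\det[v_A,v_J]$. Since $F$ is an interval disjoint from $A$, the permutation that sorts these columns does not depend on $J$. Now use (2.1). ∎

We say that $Z$ is *packed* in an interval $I$ if $Z\cap I$ consists of the first $a$ and the last $a'$ points of $I$, for some $a,a'\ge0$.

**Lemma 2.** *Let $I$ be an interval and $p$ a multiple of $P_Z$. Then $p=\sum_jq_j$, where each $q_j$ is a multiple of some $P_{Z_j}$, the set $Z_j$ is packed in $I$, $Z_j\setminus I=Z\setminus I$, and*

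$$|p(t)|=\sum_j|q_j(t)|\qquad\forall t\notin I.$$

*In particular, every $q_j$ is nonnegative at those points outside $I$ where $p$ is nonnegative.*

**Proof.** Suppose that $Z$ is not packed in $I$. Let $a,b$ be the first and last points of $I\setminus Z$, and choose $z\in Z$ between them. Put $Z'=Z\setminus\{z\}$ and $[x,y]=\det[v_{Z'},v_x,v_y]$. The three-term Plücker relation is

$$[a,b][z,t]=[z,b][a,t]+[a,z][b,t].$$

For $x,y\notin Z'$ the sign of $[x,y]$ is $\sigma_x\sigma_y\operatorname{sgn}(y-x)$, where $\sigma_x=(-1)^{\#\{z'\in Z':\,z'>x\}}$. So for $t<a$ or $t>b$ the three products have the same sign, or all vanish.

We have written $p$, without cancellation outside $I$, as a combination of $P_{Z'\cup\{a\}}$ and $P_{Z'\cup\{b\}}$. Each of these functions has fewer zeros between its first and last non-zeros in $I$. Induction completes the proof. ∎

**Example 1.** Let $(x_t,y_t)$ be the vertices of a convex polygon in counterclockwise order. The functions $1,x_t,y_t$ form a Chebyshev system, and the polygon is a cross-section of $K^*$. Let $p$ be the affine function defining an edge of an arc $I$. Lemma 2 expresses $p$ through three functions. They define the first edge of $I$, its last edge, and the chord joining its ends.

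## 3. Separated families of intervals

For an interval $X$ with at least $n+1$ points, let $\mathcal A(X)$ be the set of nonzero $p\in U$ that alternate on $n+1$ points of $X$. It contains every nonzero function of $U$ with $n$ zeros in $X$.

**Definition 2.** A family of disjoint intervals, each with at least $n+1$ points, is *separated* for $U$ if

$$\prod_{i=1}^r|p_i(t_{i+1})|\ \ge\ \prod_{i=1}^r|p_i(t_i)|,\qquad t_{r+1}=t_1, \tag{3.1}$$

for all distinct members $X_1,\dots,X_r$, taken in any order, all $p_i\in\mathcal A(X_i)$ and all $t_i\in X_i$.

**Theorem 1.** *Let $U$ be a Chebyshev space of order $n\ge0$, and put $c_n=80^{\,1-2^n}$. Every family of $k$ disjoint intervals, each with at least $n+1$ points, contains a separated subfamily with at least $c_nk$ members.*

The proof is given in the Appendix. In this section we explain how (3.1) is used.

**Lemma 3.** *Let $\kappa(i,j)\ge0$ be given for distinct elements $i,j$ of a finite set. Suppose that the product of these numbers along every simple directed cycle is at most $1$. Then there are $\gamma_i>0$ with $\gamma_j\ge\kappa(i,j)\gamma_i$ for all $i\ne j$.*

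**Proof.** Let $\gamma_j$ be the largest product along a directed walk ending at $j$, where the empty walk has product $1$. Deleting a cycle from a walk does not decrease the product, so the maximum exists. ∎

A *marked family* $\mathcal S$ is a family of disjoint intervals, each with at least $n+1$ points, together with a set $A_X$ for each $X\in\mathcal S$. We require that $|A_X|<n$ and that $A_X$ meets no member of $\mathcal S$. Put

$$\mathcal P_X=\{P_Z:\ A_X\subset Z\subset A_X\cup X,\ |Z|=n\}.$$

A function in $\mathcal P_X$ has no zeros on the other members of $\mathcal S$.

**Definition 3.** A marked family is *balanced* if for every choice of points $t_X\in X$ there are weights $\alpha_X>0$ such that

$$\frac{|p(t_Y)|}{\alpha_Y}\ \ge\ \frac{|p(t_X)|}{\alpha_X}\qquad\forall X,Y\in\mathcal S,\ \ p\in\mathcal P_X. \tag{3.2}$$

A family with one member is balanced.

**Lemma 4.** *Let $A,F$ be as in Lemma 1, and let $\mathcal C$ be a family of subintervals of $F$ that is separated for $U_A|_F$. Let $\mathcal S$ be a marked family in which every $X$ lies in some $C\in\mathcal C$ with $A\subset A_X\subset A\cup C$. If the members of $\mathcal S$ lying in each single $C$ form a balanced family, then $\mathcal S$ is balanced.*

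**Proof.** Discard the intervals $C$ that contain no member of $\mathcal S$. Fix the points $t_X$, and choose weights $\alpha_X$ satisfying (3.2) within each $C$. For $C\ne C'$ put

$$\kappa(C',C)=\max\Big\{\frac{|p(t_X)|/\alpha_X}{|p(t_Y)|/\alpha_Y}:\ X\subset C,\ Y\subset C',\ p\in\mathcal P_X\Big\}.$$

Take distinct $C_1,\dots,C_r$, indexed cyclically. Let the maximum defining $\kappa(C_{i+1},C_i)$ be attained at $X_i\subset C_i$, $Y_{i+1}\subset C_{i+1}$ and $p_i$. Applying (3.2) within $C_i$ to $X_i$ and $Y_i$, we get

$$\prod_i\kappa(C_{i+1},C_i)\ \le\ \prod_i\frac{|p_i(t_{Y_i})|/\alpha_{Y_i}}{|p_i(t_{Y_{i+1}})|/\alpha_{Y_{i+1}}}\ =\ \prod_i\frac{|p_i(t_{Y_i})|}{|p_i(t_{Y_{i+1}})|}.$$

The function $p_i$ belongs to $U_A$ and has $n-|A|$ zeros in $C_i$. By (3.1) for $U_A|_F$, the last product is at most $1$.

Lemma 3 gives $\gamma_C>0$ with $\gamma_C\ge\kappa(C',C)\gamma_{C'}$. The weights $\gamma_C\alpha_X$, for $X\subset C$, satisfy (3.2) on all of $\mathcal S$. ∎

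In particular, a separated family marked by $A_X=\emptyset$ is balanced.

**Proposition 2.** *Let $\mathcal S$ be a balanced family of intervals with at most $s$ points each, and let $S$ be its union. There is a set of at most $s+(n+1)|\mathcal S|$ nonnegative functions with the following property. If $p$ is a multiple of a function in some $\mathcal P_X$ and $p\ge0$ on $S$, then $p\,1_S$ lies in the conic hull of this set.*

**Proof.** Let $t_{X,i}$ be the $i$-th point of $X$. For each $i\le s$ apply Definition 3 to these points, choosing an arbitrary point of $X$ if $|X|<i$. Denote the weights by $\alpha_{X,i}$ and put

$$g_i=\sum_{X:\,|X|\ge i}\alpha_{X,i}\,1_{\{t_{X,i}\}}.$$

For $X\in\mathcal S$ define a linear operator on $U$ by

$$R_Xq=q\,1_S-\sum_{i\le|X|}\frac{q(t_{X,i})}{\alpha_{X,i}}\,g_i .$$

The function $R_Xq$ vanishes on $X$ and outside $S$.

Suppose that $q$ is a multiple of a function in $\mathcal P_X$ and that $q\ge0$ on $S\setminus X$. For $Y\ne X$ and $i\le\min(|X|,|Y|)$, inequality (3.2) gives

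$$R_Xq(t_{Y,i})=q(t_{Y,i})-\frac{\alpha_{Y,i}}{\alpha_{X,i}}\,q(t_{X,i})\ge0.$$

At the remaining points of $S\setminus X$ we have $R_Xq=q\ge0$. Thus $R_Xq\ge0$.

Our set consists of the functions $g_i$ and of all nonzero nonnegative functions of the form $\pm R_XP_Z$, where $P_Z\in\mathcal P_X$ and $Z$ is packed in $X$. There are at most $n+1$ functions of the second kind for each $X$.

Given $p$ as in the statement, write $p=\sum_jq_j$ by Lemma 2 with $I=X$. Each $q_j$ is nonnegative on $S\setminus X$, so $R_Xq_j\ge0$. Hence

$$p\,1_S=\sum_{i\le|X|}\frac{p(t_{X,i})}{\alpha_{X,i}}\,g_i+\sum_jR_Xq_j$$

is the required representation. ∎

## 4. Bounds for the extension complexity

We begin with low orders, where almost every extreme ray has all its relevant zeros in one interval.

**Theorem 2.** *There is an absolute constant $C$ such that $\rho(U)\le C\sqrt m$ for every Chebyshev space $U$ of order $2$ or $3$ over $m$ points.*

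**Proof.** Let $n=2$ and $m\ge9$. Put $s=\lfloor\sqrt m\rfloor$ and take $s$ disjoint intervals with $s$ points each. Theorem 1 gives a separated subfamily of $k\ge c_2s$ intervals. Its union $S$ has at least $c_2s^2\ge c_2m/4$ points.

Consider an extreme ray of the cone of nonnegative functions in $U|_S$. By the sign rule for $P_Z$, its two zeros are either consecutive in $S$ or are the first and last points of $S$. For all but at most $k$ rays, both zeros lie in one interval. Those rays are covered by Proposition 2, with $A_X=\emptyset$. We add the exceptional rays to the generating set and obtain

$$\rho(U|_S)\le s+3k+k\le5\sqrt m .$$

Remove $S$ and repeat the argument for the restriction of $U$ to the remaining points, until at most $8$ points are left. By Proposition 1,

$$\rho(U)\le8+5\sqrt m\sum_{j\ge0}(1-c_2/4)^{j/2}\le8+\frac{40}{c_2}\sqrt m .$$

Now let $n=3$. If $Z$ contains neither $1$ nor $m$, then $P_Z(1)$ and $P_Z(m)$ have opposite signs. So every extreme ray of $K$ lies in $U_{\{1\}}$ or in $U_{\{m\}}$. By Lemma 1, each of these is a Chebyshev space of order $2$ on the other $m-1$ points. The previous bound applies to both. ∎

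**Corollary 1.** *The largest extension complexity of a convex $m$-gon is $\Theta(\sqrt m)$.*

**Proof.** The upper bound follows from Example 1, Proposition 1 and Theorem 2, since taking a cross-section adds only an equation. By [5], an $m$-gon whose vertex coordinates are algebraically independent has extension complexity at least $\sqrt{2m}$. ∎

For $n\ge4$ the zeros of an extreme ray can lie far apart. We use Lemma 2 to move the distant zeros to standard positions, and then apply Lemma 4 at most $n$ times in succession.

**Theorem 3.** *For every $n\ge2$ there is a constant $C_n$ such that every Chebyshev space $U$ of order $n$ over $m$ points satisfies*

$$\rho(U)\le C_n\sqrt m\,\log^{2n-1}m .$$

*The same bound holds for $\operatorname{xc}(K)$ and $\operatorname{xc}(K^*)$.*

**Proof.** We may assume $m\ge(n+1)^2$. Put $L=\lfloor\frac12\log_2m\rfloor$ and split $[1,m]$ into $2^L$ nearly equal intervals, called *arcs*. Each has at least $n+1$ and at most $s=\lceil2\sqrt m\rceil$ points.

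Label the arcs from left to right by binary words of length $L$. A *block of depth $\ell$* is the union of the arcs with given first $\ell$ digits. For an arc $X$ and $1\le\ell\le L$, let $B_\ell(X)$ be the block of depth $\ell$ whose word agrees with that of $X$ in the first $\ell-1$ digits and differs in digit $\ell$. The blocks $B_1(X),\dots,B_L(X)$ partition the complement of $X$.

*Step 1. Patterns.* A *pattern* $\pi$ consists of a set $D\subset[1,L]$ and, for each $\ell\in D$, a digit $\delta_\ell$ and integers $a_\ell,a'_\ell\ge0$ such that

$$a_\ell+a'_\ell\ge1,\qquad\sum_{\ell\in D}(a_\ell+a'_\ell)\le n-1 .$$

A pattern can be recorded as a list of at most $n-1$ triples (level, digit, left or right end). So there are at most $(4L+1)^{n-1}$ patterns.

Let $\mathcal G_\pi$ be the family of arcs whose $\ell$-th digit is $\delta_\ell$ for all $\ell\in D$. For $X\in\mathcal G_\pi$, let $A_X$ consist of the first $a_\ell$ and the last $a'_\ell$ points of $B_\ell(X)$, for all $\ell\in D$. These blocks meet no arc of $\mathcal G_\pi$, so $\mathcal G_\pi$ is a marked family.

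*Step 2. Each $\mathcal G_\pi$ splits into at most $\chi^n$ balanced families, where $\chi=L/c_n$.*

Write $D=\{\ell_1<\dots<\ell_d\}$, so that $d\le n-1$. Put $\ell_0=0$ and $\ell_{d+1}=L+1$. For $0\le j\le d$, a *frame of stage $j$* is a block of depth $\ell_j$ containing an arc of $\mathcal G_\pi$. Its *cells* are its sub-blocks of depth $\ell_{j+1}-1$.

Fix a frame $F$ of stage $j$. For arcs $X\in\mathcal G_\pi$ in $F$, the part $A$ of $A_X$ coming from the levels $\ell_1,\dots,\ell_j$ does not depend on $X$ and lies outside $F$. The rest of $A_X$ lies in the cell containing $X$.

The space $U_A|_F$ is a Chebyshev space of order at most $n$. Apply Theorem 1 to it repeatedly, each time removing at least a fraction $c_n$ of the remaining cells. Since $(1-c_n)^\chi2^L<1$, this colors the cells of $F$ with colors $1,\dots,\chi$ so that each color class is separated for $U_A|_F$.

Every arc of $\mathcal G_\pi$ now has $d+1\le n$ colors, one from each stage. Let $\mathcal S$ consist of the arcs with a given sequence of colors. We show by downward induction on $j$ that the members of $\mathcal S$ in any frame of stage $j$ form a balanced family.

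For $j=d$ each cell is a single arc. For $j<d$ the members of $\mathcal S$ in a given cell lie in one frame of stage $j+1$, namely the half of the cell with digit $\delta_{\ell_{j+1}}$. In both cases the members in each cell form a balanced family. The cells containing them have the same color, so Lemma 4 applies. For $j=0$ we conclude that $\mathcal S$ is balanced.

*Step 3. The generating set.* Take the functions of Proposition 2 for all patterns and all the balanced families of Step 2.

For every arc $Y$ add the functions $|P_Z|\,1_Y$, where $Z$ misses $Y$ and is packed in each of the two intervals forming the complement of $Y$. There are at most $(n+1)^3$ such sets $Z$. Let $\Gamma$ be the conic hull of all the chosen functions. Their number is at most

$$(4L+1)^{n-1}\big(\chi^ns+(n+1)2^L\big)+(n+1)^32^L\ \le\ C_n\sqrt m\,\log^{2n-1}m .$$

Two applications of Lemma 2 show that, for every arc $Y$,

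$$q\,1_Y\in\Gamma\quad\text{if } q\text{ is a multiple of }P_Z,\ \ Z\cap Y=\emptyset,\ \ q\ge0\text{ on }Y. \tag{4.1}$$

*Step 4. Every extreme ray of $K$ lies in $\Gamma$.* Let $p=\pm P_Z\ge0$. For an arc $X$ meeting $Z$, put

$$D(X)=\{\ell:\ B_\ell(X)\cap Z\ne\emptyset\}.$$

Let $G(X)$ be the union of the arcs that agree with $X$ in all digits from $D(X)$.

If two different arcs $X,X'$ meet $Z$, the first position in which their words differ belongs to both $D(X)$ and $D(X')$. Hence the sets $G(X)$ are pairwise disjoint. An arc outside all of them contains no zero of $p$ and is covered by (4.1). It remains to prove that $p\,1_{G(X)}\in\Gamma$.

Apply Lemma 2 successively to the blocks $B_\ell(X)$, $\ell\in D(X)$, all of which are disjoint from $G(X)$. This writes $p$ as a sum of functions $q$ that are nonnegative on $G(X)$. Each $q$ is a multiple of some $P_{Z'}$, where $Z'\cap X=Z\cap X$ and $Z'$ is packed in every one of these blocks.

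Thus $Z'\setminus X=A_X$ for a pattern $\pi$ whose family $\mathcal G_\pi$ has union $G(X)$. Let $S\subset G(X)$ be the union of the balanced family of this pattern that contains $X$. Then $q\,1_S\in\Gamma$ by Proposition 2. The other arcs of $G(X)$ miss $Z'$ and are covered by (4.1). So $q\,1_{G(X)}\in\Gamma$, and we sum over $q$. The bounds for $\operatorname{xc}$ follow from Proposition 1. ∎

For completeness we include the parameter count, following [5], [8], which gives the lower bound in (1.2).

**Proposition 3.** *For $n\ge2$ and $m\ge n+2$ there is a Chebyshev system with $\operatorname{xc}(K)\ge\sqrt{mn/2}-1$.*

**Proof.** Condition (2.1) is open. We may therefore take $u_0=1$ and choose the $mn$ numbers $u_i(t)$, $i\ge1$, algebraically independent over $\mathbf Q$. The cone $K$ has nonempty interior.

A dependence among $n+2\ge4$ of the vectors $v_t$ has at least two coefficients of each sign. By Carathéodory's theorem, no $v_t$ is a nonnegative combination of the others. So every $v_t$ is a facet normal of $K$.

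Let $r=\operatorname{xc}(K)$. As $K$ contains no line, passing to slack variables represents it as an affine image of a set $\{y\in\mathbf R^r_+:By=b\}$ with at most $r$ equations. In particular, $r\ge n+1$. This representation involves at most $(r+1)(r+n+1)\le2(r+1)^2$ real numbers.

By Fourier–Motzkin elimination, the facet normals of $K$, scaled to have first coordinate $1$, have coordinates in the field generated by these numbers. Hence $mn\le2(r+1)^2$. ∎

## 5. Extensions

Linearly independent functions $u_0,\dots,u_n$ on $[1,m]$ form a *weak Chebyshev system* if all the determinants in (2.1) are nonnegative. We pass to such systems by the smoothing argument of I. J. Schoenberg [10], which is used for the same purpose in [4].

**Theorem 4.** *Theorems 2 and 3 hold, with the same constants, for weak Chebyshev systems.*

**Proof.** For $0<\tau<1$ all minors of the matrix $T_\tau=\|\tau^{(i-j)^2}\|_{i,j=1}^m$ are positive, and $T_\tau\to I$ as $\tau\to0$. By the Cauchy–Binet formula, $T_\tau U$ is a Chebyshev space of order $n$.

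Let $r$ be the integer part of the bound in question. Choose generating functions $g_1^\tau,\dots,g_r^\tau$ for $T_\tau U$, each with values summing to $1$. Along a sequence $\tau\to0$ they converge to nonnegative functions $g_1,\dots,g_r$.

If $p\in U$ is nonnegative, so is $T_\tau p$. Hence $T_\tau p=\sum_j\lambda_j^\tau g_j^\tau$ with $\lambda^\tau_j\ge0$. The sum of these coefficients equals the sum of the values of $T_\tau p$, which is bounded. Passing to a subsequence, we obtain $p=\sum_j\lambda_jg_j$ with $\lambda_j\ge0$. ∎

**Example 2.** Splines of a given degree with given knots form a weak Chebyshev space [6]. If its dimension is fixed, then nonnegativity of a spline at $m$ arbitrary points, on which the restriction is injective, can be expressed exactly with at most $m^{1/2+o(1)}$ inequalities.

For analytic data the Chebyshev assumption can be dropped.

**Corollary 2.** *Let $n\ge2$, and let $u_0,\dots,u_n$ be linearly independent real analytic functions on an open interval containing $[a,b]$. For every set $\Delta\subset[a,b]$ of $m\ge2$ points, the corresponding cone satisfies $\operatorname{xc}(K)\le C\sqrt m\,\log^{2n-1}m$. Here $C$ depends on the functions and on $[a,b]$, but not on $\Delta$.*

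**Proof.** The Wronskians of $u_0,\dots,u_j$, $0\le j\le n$, are analytic and not identically zero. So they have finitely many zeros in $[a,b]$. On an interval where none of them vanishes, the functions span a Chebyshev space [6, Chapter XI]. Partition $\Delta$ into its intersections with these intervals and a bounded number of single points. Then apply Theorem 3 and Proposition 1, whose proof does not use (2.1). ∎

## 6. Appendix. Proof of Theorem 1

We first treat distances on the real line, by the argument of [7].

**Lemma 5.** *Let $J_1,\dots,J_r$ be segments of the real line with positive lengths $l_i$, and suppose that $\operatorname{dist}(J_i,J_j)\ge3\min(l_i,l_j)$ for $i\ne j$. If $x_i,y_i\in J_i$, then, with cyclic indices,*

$$\prod_i|x_{i+1}-y_i|\ge\prod_i|x_i-y_i| .$$

**Proof.** The case $r=1$ is trivial. For $r\ge2$ let $J_i$ be a shortest segment, of length $l$. The numbers $a=|x_i-y_{i-1}|$ and $b=|x_{i+1}-y_i|$ are at least $3l$. Therefore

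$$|x_i-y_i|\,|x_{i+1}-y_{i-1}|\le l(a+b+l)\le ab .$$

Replace the factors $a,b$ by the left side of this inequality, and apply induction to the cycle with $i$ omitted. ∎

We use Fekete's lemma in the following form [9, Chapter 2]. Consider a matrix with $j$ rows and at least $j$ columns. Suppose that all minors of order $j-1$ in its first $j-1$ rows are positive, and that all minors of order $j$ in consecutive columns are positive. Then all minors of order $j$ are positive.

An *edge* is a pair $e=\{t,t+1\}$. We put $\partial p(e)=p(t+1)-p(t)$.

**Lemma 6.** *Let $U$ be a Chebyshev space of order $n\ge1$ over $[1,m]$, where $m\ge2n+1$. There is a function $w\in U$, positive on $F=[1,m-n]$, such that $\{\partial(p/w):p\in U\}$ is a Chebyshev space of order $n-1$ over the edges of $F$.*

**Proof.** Let $U_j$ be the subspace of functions vanishing at the last $n-j$ points. By Lemma 1, $U_j|_F$ is a Chebyshev space of order $j$. Choose a basis $w_0,\dots,w_n$ of $U$ such that, for every $j$, the functions $w_0,\dots,w_j$ span $U_j$ and have positive determinants on $F$. Put $w=w_0$ and $f_j=w_j/w$.

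Subtracting neighboring columns shows that the determinant of $\partial f_1,\dots,\partial f_j$ on $j$ consecutive edges equals that of $1,f_1,\dots,f_j$ on their $j+1$ endpoints. It is therefore positive. Fekete's lemma and induction on $j$ give positivity on any $j$ edges. Take $j=n$. ∎

**Proof of Theorem 1.** We use induction on $n$. For $n=0$ all functions of $U$ are proportional, so (3.1) is an equality.

Let $n\ge1$ and $c=c_{n-1}$, so that $c_n=c^2/80$. A single interval is always separated, so we may assume $k>80/c^2$.

Discard the last interval. The others lie in the set $F$ of Lemma 6. Restrict $U$ to $F$ and divide all its functions by $w$. This affects neither alternation nor (3.1). We may thus assume that $U$ contains the constants and that $\partial U$ is a Chebyshev space of order $n-1$.

Extend all functions linearly between consecutive points. For an interval $X$, let $X'$ be its set of edges, and put

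$$\operatorname{var}_Xp=\sum_{e\in X'}|\partial p(e)| .$$

*Step 1. Differences of alternating functions.* Let $p\in\mathcal A(X)$, say $\varepsilon(-1)^jp(t_j)\ge0$ for points $t_0<\dots<t_n$ of $X$. For $j=1,\dots,n$ choose an edge $e_j$ between $t_{j-1}$ and $t_j$ on which $\varepsilon(-1)^jp$ passes from a nonpositive to a nonnegative value. Then $\partial p$ alternates on $e_1,\dots,e_n$. It is nonzero, because a nonzero constant does not alternate. Thus $\partial p\in\mathcal A(X')$ in the space $\partial U$.

By (2.2) this alternation cannot be prolonged. Hence $\varepsilon(-1)^n\partial p>0$ on all edges after $e_n$, and $-\varepsilon\,\partial p>0$ on all edges before $e_1$. We draw two conclusions.

(a) The function $\partial p$ has no zeros outside $X'$.

(b) The function $p$ has zeros $\xi^-\in e_1$ and $\xi^+\in e_n$, where edges are regarded as real segments. It is monotone to the left of $\xi^-$ and to the right of $\xi^+$.

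*Step 2. Selection of the intervals.* Apply the induction hypothesis to $\partial U$ and the sets $X'$. We obtain $k_1\ge ck/2\ge40$ intervals whose edge sets are separated for $\partial U$. For two of them write $X\to Y$ if

$$\operatorname{var}_Yp\ge\operatorname{var}_Xp\qquad\forall p\in\mathcal A(X).$$

We claim that $X\to Y$ or $Y\to X$. Let $p\in\mathcal A(X)$ and $q\in\mathcal A(Y)$. Inequality (3.1) for $\partial U$, with $r=2$, gives

$$|\partial p(f)|\,|\partial q(e)|\ge|\partial p(e)|\,|\partial q(f)|,\qquad e\in X',\ f\in Y'.$$

Summing over $e$ and $f$, we obtain

$$\operatorname{var}_Yp\cdot\operatorname{var}_Xq\ \ge\ \operatorname{var}_Xp\cdot\operatorname{var}_Yq .$$

If $\operatorname{var}_Yp<\operatorname{var}_Xp$ for one $p$, then $\operatorname{var}_Xq\ge\operatorname{var}_Yq$ for all $q$. This proves the claim.

Form $\lfloor k_1/10\rfloor\ge ck/40$ groups, each of ten consecutive intervals among these $k_1$. A group carries at least $45$ arrows. So it contains an interval $X$ with at least five outgoing arrows, and three of these point to the same side of $X$. Choose one such $X$ in every group, and let $N(X)$ be the smallest interval containing the group. The intervals $N(X)$ are disjoint.

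Keep at least half of the chosen intervals, so that the side is the same for all of them. Apply the induction hypothesis a second time, now to the edge sets $N(X)'$. We are left with a family $\mathcal F$ of at least $c^2k/80=c_nk$ intervals with two properties.

(i) The sets $N(X)'$, $X\in\mathcal F$, are separated for $\partial U$.

(ii) For $X\in\mathcal F$ and $p\in\mathcal A(X)$, the variation of $p$ over the part of $N(X)$ on the chosen side of $X$ is at least $3\operatorname{var}_Xp$.

*Step 3. The family $\mathcal F$ is separated for $U$.* Take distinct $X_1,\dots,X_r\in\mathcal F$ with $r\ge2$, functions $p_i\in\mathcal A(X_i)$ and points $t_i\in X_i$. Write $N_i=N(X_i)$. By (a), the numbers

$$\kappa(j,i)=\max_{e\in N_j'}\frac{|\partial p_j(e)|}{|\partial p_i(e)|},\qquad i\ne j,$$

are well defined. Since $\partial p_i\in\mathcal A(N_i')$, property (i) shows that their product along every simple cycle is at most $1$.

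Inequality (3.1) is unaffected by positive scaling of the $p_i$. By Lemma 3 we may therefore assume that

$$|\partial p_i|\ge|\partial p_j|\quad\text{on }N_j',\qquad\forall i,j. \tag{6.1}$$

Let $\varphi$ be a nondecreasing piecewise linear function with $\partial\varphi=|\partial p_j|$ on $N_j'$ for each $j$, and $\partial\varphi=0$ on all other edges. By (6.1), $\partial\varphi\le|\partial p_i|$ everywhere, with equality on $N_i'$.

The image $J_i$ under $\varphi$ of the real segment spanned by $X_i$ has length $l_i=\operatorname{var}_{X_i}p_i>0$. Suppose that $X_j$ lies on the chosen side of $X_i$. Then the part of $N_i$ on that side lies between them, and (ii) gives $\operatorname{dist}(J_i,J_j)\ge3l_i$. Of any two of our intervals, one lies on the chosen side of the other. So the segments $J_i$ satisfy the hypothesis of Lemma 5.

Let $\xi_i$ be the zero $\xi^+$ of $p_i$ if $X_{i+1}$ lies to the right of $X_i$, and the zero $\xi^-$ otherwise. By (b), $p_i$ is monotone between $\xi_i$ and $t_{i+1}$. Therefore

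$$|p_i(t_{i+1})|\ge|\varphi(t_{i+1})-\varphi(\xi_i)| .$$

On the other hand, $|p_i(t_i)|$ is at most the variation of $p_i$ between $\xi_i$ and $t_i$. Both points lie in the segment spanned by $X_i$, so

$$|p_i(t_i)|\le|\varphi(t_i)-\varphi(\xi_i)| .$$

Lemma 5, with $x_i=\varphi(t_i)$ and $y_i=\varphi(\xi_i)$, now gives (3.1). ∎

## References

[1] A. Ben-Tal and A. Nemirovski, *On polyhedral approximations of the second-order cone*, Math. Oper. Res., 26 (2001), pp. 193–205.

[2] A. E. Black, C. Hertrich, S. Kober and G. Loho, *Two linear programs are better than one*, arXiv:2610.15909, 2026.

[3] Yu. Bogomolov, S. Fiorini, A. Maksimenko and K. Pashkovich, *Small extended formulations for cyclic polytopes*, Discrete Comput. Geom., 53 (2015), pp. 809–816.

[4] L. Faybusovich and M. Gekhtman, *Calculation of universal barrier functions for cones generated by Chebyshev systems over finite sets*, SIAM J. Optim., 14 (2004), pp. 965–979.

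[5] S. Fiorini, T. Rothvoß and H. R. Tiwary, *Extended formulations for polygons*, Discrete Comput. Geom., 48 (2012), pp. 658–668.

[6] S. Karlin and W. J. Studden, *Tchebycheff Systems: With Applications in Analysis and Statistics*, Interscience, New York, 1966.

[7] M. Kwan, L. Sauermann and Y. Zhao, *Extension complexity of low-dimensional polytopes*, Trans. Amer. Math. Soc., 375 (2022), pp. 4209–4250.

[8] A. Padrol, *Extension complexity of polytopes with few vertices or facets*, SIAM J. Discrete Math., 30 (2016), pp. 2162–2176.

[9] A. Pinkus, *Totally Positive Matrices*, Cambridge University Press, Cambridge, 2010.

[10] I. J. Schoenberg, *An isoperimetric inequality for closed curves convex in even-dimensional Euclidean spaces*, Acta Math., 91 (1954), pp. 143–164.

[11] Ya. Shitov, *Sublinear extensions of polygons*, arXiv:1412.0728.

[12] M. Yannakakis, *Expressing combinatorial optimization problems by linear programs*, J. Comput. System Sci., 43 (1991), pp. 441–466.
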